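# Matrix Factorization Generalizes Where Every Implicit Regularizer Fails

Claude

*Autonomous unpublished manuscript*

## Abstract

An overparametrized model has many solutions with zero training loss, and gradient descent often picks one with low test loss. The usual explanation is *implicit regularization*: training favors solutions that are small under some complexity measure, and such solutions generalize. For matrix factorization, the standard test case, particular measures such as the nuclear norm have been ruled out. It has remained open whether some measure always accounts for generalization, at least approximately. We show that none does. We give a noisy matrix sensing problem of size $O(d)$, with a rank-one target and a known measurement distribution. Gradient flow from small initialization converges to an interpolator with vanishing test error from $\mathrm{polylog}(d)$ samples. Even with $d^{1/4}$ samples, minimizing any fixed function over the interpolators is essentially no better than predicting zero. The proof follows two stages of training, in which a sparse branch learns the signal and then a dense branch memorizes the noise.

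## 1 Introduction

Why does gradient descent find an interpolator that generalizes? The leading proposal is that it behaves like the solution of

$$\min_W R(W)\quad\text{subject to}\quad \langle A_i,W\rangle=y_i,\ \ i=1,\dots,n,\tag{1}$$

for a complexity measure $R$ that does not depend on the sample. The main test case has been matrix factorization, where $W=UU^\top$ is trained on the square loss from $U=\alpha I$ with small $\alpha$. Gunasekar et al. (2017) conjectured that $R$ is the nuclear norm. Arora et al. (2019) gave evidence against the conjecture, and Li et al. (2021) refuted it. Razin and Cohen (2020) gave problems on which all norms diverge, and proposed rank instead.

These results reject candidates for $R$, but they leave the proposal standing. Even a proof that no $R$ describes the limit exactly would leave it standing. Vardi and Shamir (2021) gave such a proof for a ReLU neuron, yet also showed that the limit minimizes the $\ell_2$ norm within a factor of two, which suffices for generalization. They suggested approximate regularizers as a direction for further work. Kale et al. (2021) stated the general program, that a regularizer should explain every success of the algorithm. They refuted it for one-pass SGD, which does not minimize the training loss. For training run to interpolation, the question remains:

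> Whenever gradient descent on a matrix factorization generalizes, is there a complexity measure whose low-complexity interpolators generalize too?

### 1.1 Our Result and Technique

The answer is no.

**Theorem 1 (Informal).** *There is a noisy matrix sensing problem of size $O(d)$, with a fixed measurement distribution and a random rank-one target, such that the following hold with high probability whenever $\Omega(\log^4 d)\le n\le d^{1/4}$. Test error is normalized so that the zero predictor has error $1$.*

1. *Gradient flow from $\alpha I$ converges to an interpolator with test error $o(1)$, for every $\alpha\le d^{-3}$.*
2. *For any $R$, solving (1) gives test error at least $1-o(1)$.*
3. *For any $R$, some interpolator has test error at least $1$ and no larger $R$ than the limit of gradient flow.*

The construction builds on Zhou and Ge (2023). For sparse regression they train $\beta=v+\lambda(w^{\odot2}-u^{\odot2})$ and show that the quadratic term learns the signal before the linear term absorbs the noise. We replace the linear term by a single linear neuron, whose output weight $c$ is also trained:

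$$\beta=w^{\odot2}-u^{\odot2}+\kappa\,c\,v .$$

This model is an exact instance of matrix factorization. Because of $c$, the dense branch is dormant while the signal is learned and becomes fast afterwards. We analyze it with Zhou and Ge's device of splitting $v$ into an ideal noise-fitting direction and a remainder.

The lower bound uses the fact that (1) sees the data only through the set of interpolators. Our problem mixes clean examples with noisy ones whose inputs are faint. The gradient discounts the faint examples. The set of interpolators does not record which equations were faint, and we show that it carries almost no information about the target.

### 1.2 Related Works

**Limits of implicit regularization.** Vardi and Shamir (2021) observed that rescaling an example can move the limit of gradient flow without changing the set of interpolators. We turn this observation into a statistical lower bound. Dauber et al. (2020) study stochastic convex optimization, where $\ell_2$ regularization still learns as well as SGD. Part 3 above uses their criterion for when a regularizer explains generalization. Kale et al. (2021) separate one-pass SGD from all penalized empirical risk minimizers, a wider class than (1), using a specially designed nonconvex loss. We use the square loss and train to convergence.

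**Reparametrized linear models.** Mirror flow on least squares selects the interpolator closest to its initialization in Bregman divergence (Gunasekar et al., 2018). This covers diagonal networks (Woodworth et al., 2020) and all commuting parametrizations (Li et al., 2022), including that of Zhou and Ge. All of these therefore fail on our problem. A linear neuron on its own has an $\ell_2$ bias (Azulay et al., 2021). Our first stage follows the analysis of diagonal networks by Vaškevičius et al. (2019), and the order in which the branches grow is an instance of the greedy dynamics of Li et al. (2021).

**Benign overfitting.** Muthukumar et al. (2020) interpolate harmlessly by first estimating the signal and then fitting the residual. Much of the subsequent theory concerns minimum-norm interpolators, recently for general norms (Kur and Bizeul, 2026; Barzilai and Shamir, 2026). Shamir (2022) showed that the minimum $\ell_2$ norm interpolator overweights examples of small norm. We show that no choice of regularizer repairs this.

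**Random interpolators.** Another proposal is that a random interpolator already generalizes (Chiang et al., 2023; Madhow and Wang, 2026). Alexander et al. (2025) examine it in matrix factorization for particular priors. Our lower bound covers sampling from any fixed density restricted to the exact interpolators.

## 2 Preliminary

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $e_j$ for the standard basis vectors, and a dot for the time derivative. The symbols $O,\Omega,\Theta$ hide universal constants.

**Target function and data.** Let $\tau=d^{-1/8}$ and let $J\in[d]$ be unknown. To generate an example, draw $z\sim N(0,I_d)$ and $\xi^0\sim N(0,1)$ independently, and use a fair coin to output either

$$(x,y)=(z,\ z_J)\qquad\text{or}\qquad (x,y)=(\tau z,\ \tau z_J+\xi^0).$$

We call the second kind *faint*. The law of $x$ is sub-Gaussian, has covariance proportional to $I$, and does not depend on $J$. Also $\mathbb E[y\mid x]=x_J$. The excess risk of a linear predictor $\beta$, divided by that of $0$, is therefore $\|\beta-e_J\|^2$. We call this the *test error*.

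For $n$ independent examples, write $X=SZ$ and $y=Xe_J+\xi$. Here $Z\in\mathbb R^{n\times d}$ is standard Gaussian, $S$ is diagonal with entries in $\{1,\tau\}$, and $\xi$ vanishes outside the faint rows.

**Learner model, loss and algorithm.** For a parameter $K$, let $\kappa=K/\sqrt d$. The input $x$ is presented as the symmetric matrix of size $3d+1$

$$A(x)=\mathrm{diag}(x)\oplus\mathrm{diag}(-x)\oplus\frac\kappa2B(x),\qquad B(x)=\begin{pmatrix}0&x^\top\\x&0\end{pmatrix}.$$

The rank-one matrix $e_Je_J^\top$ of this size predicts $x_J$, so the problem is well specified. Every square factor $U$ defines a predictor $\beta(U)\in\mathbb R^d$ through $\langle A(x),UU^\top\rangle=\langle\beta(U),x\rangle$.

We run gradient flow on $L(U)=\|r\|^2/2n$, where $r=y-X\beta(U)$. With $g=X^\top r/n$, the flow is

$$\dot U=2A(g)U,\qquad U(0)=\alpha I.\tag{2}$$

It exists for all time, since $L$ is nonincreasing and hence $g$ is bounded.

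**Assumption 1.** Let $d\ge2$ and $\varepsilon=\log^{3/2}(d)/K$. For a sufficiently small universal constant $\varepsilon_0$,

$$\varepsilon\le\varepsilon_0,\qquad K\le\varepsilon_0\sqrt n,\qquad n\le d^{1/4},\qquad 0<\alpha\le d^{-3}.$$

Hidden constants never depend on $\varepsilon_0$. The assumption gives $d^{1/4}\ge n\ge\varepsilon_0^{-4}\log^3d$, so we may treat $d$ as larger than any universal constant.

**Properties of the input data.** Let $\Sigma=X^\top X/n$ and $h=X^\top\xi/n$.

**Lemma 2.** *Under Assumption 1, with probability at least $1-1/d$:*

- *(R1) $\|ZZ^\top-dI\|=O(\sqrt{nd})$.*
- *(R2) $n/4\le\|\xi\|^2\le n$.*
- *(R3) $\|h\|_\infty\le\eta:=C\tau\sqrt{\log(d)/n}$, for a universal constant $C\ge1$.*
- *(R4) $1/4\le\Sigma_{jj}\le1$ for all $j$, and $|\Sigma_{jk}|=O(\sqrt{\log(d)/n})$ for all $j\ne k$.*

## 3 Main Result

**Theorem 3 (Gradient flow generalizes).** *Under Assumption 1, for every $J$, the following holds on the event of Lemma 2. The flow (2) converges to a factor $U_\infty$ with $L(U_\infty)=0$ and*

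$$\|\beta(U_\infty)-e_J\|^2=O(\varepsilon^2)=O\!\left(\frac{\log^3d}{K^2}\right).$$

*On each such sample, the same holds for gradient descent with any sufficiently small step size.*

Taking $K=\log^2d$ gives a single measurement distribution that works for the whole range of $n$ in Theorem 1. Taking $K=\varepsilon_0\sqrt n$ gives test error $O(\log^3(d)/n)$.

For the lower bound, let $\mathcal I=\{\beta:Xβ=y\}$. This affine subspace determines which matrices $W$ and which factors $U$ have zero loss. A *selection rule* is any measurable, possibly randomized, map from $\mathcal I$ to $\mathbb R^d$. Examples are minimizing a norm or the rank over the interpolators, sampling an interpolator from a fixed density, and averaging such samples.

**Theorem 4 (Every regularizer fails).** *Under Assumption 1, let $J$ be uniform on $[d]$.*

*(a) The output $\hat\beta$ of any selection rule satisfies $\|\hat\beta-e_J\|^2\ge1-d^{-1/4}$ with probability $1-O(d^{-1/4})$.*

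*(b) Let $R$ be any Borel function of $U$. With probability $1-O(d^{-1/4})$ there is a factor $U'$ with*

$$L(U')=0,\qquad R(U')\le R(U_\infty),\qquad\|\beta(U')-e_J\|^2\ge1.$$

The rule and the function $R$ may depend on $n,d,K,\alpha$, the input law, the noise law and the list of possible targets. Only $J$ and the sample are withheld. Both exclusions are necessary. Given $J$, one could take $R$ to be the test error. Given the sample, one could make $R$ encode the output of any algorithm.

Part (b) also rules out approximate regularizers. Whatever upper bound one proves on $R(U_\infty)$, a bad interpolator satisfies it too.

For a fixed input law and finitely many targets, a separation like part (a) requires noise.

**Proposition 5.** *Fix an input law with finite second moments and distinct targets $\beta_1,\dots,\beta_k$. Suppose that $J$ is uniform and $y=\langle\beta_J,x\rangle$. For every $n$ and every learning algorithm, there is an $R$ whose minimizing interpolator has at most twice the algorithm's expected excess risk.*

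## 4 Intuitions for the Training Dynamics

In the analysis of the flow we take $J=1$ and assume (R1)–(R4). Let $\theta(t)=\int_0^tg$.

**Lemma 6 (Two branches).** *Along (2), $\beta=a+b$, where $a_j=2\alpha^2\sinh(4\theta_j)$ and $b=\kappa cv$. Here $c(0)=\sqrt2\alpha$, $v(0)=0$, and*

$$\dot a_j=4\sqrt{a_j^2+4\alpha^4}\;g_j,\qquad\dot c=\kappa\langle v,g\rangle,\qquad\dot v=\kappa cg,\qquad c=\sqrt{2\alpha^2+\|v\|^2}.\tag{3}$$

**Stages of training.** The coordinate $a_j$ grows exponentially at a rate of about $|g_j|$. The dense branch $b$ grows at a rate of about $\kappa\|g\|$, which is $K$ times the root mean square of the entries of $g$.

- In Stage 1, $g_1$ is about $\sqrt n$ times a typical entry. Since $K\ll\sqrt n$, the coordinate $a_1$ grows first and learns the signal.
- In Stage 2, the residual is noise, and the largest entry of $g$ is only $\sqrt{\log d}$ times a typical one. Since $K\gg\sqrt{\log d}$, the dense branch grows first and memorizes the noise.

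**Why the dense branch needs a trained gain.** Consider, heuristically and ignoring logarithms, a linear branch $b=\Gamma\theta$ with a fixed gain $\Gamma$. It would absorb the signal once $b_1\approx n/d$, so $a_1$ has time to grow only if $\Gamma\ll n/d$. To memorize the noise, its entries must reach $\sqrt n/(\tau d)$, so the other $a_j$ stay small only if $\Gamma\gg\sqrt n/(\tau d)$. These requirements conflict when $n\le\tau^{-2}$. Our gain $\kappa^2c^2$ meets the first in Stage 1 and then grows to meet the second.

**Decomposition of $v$.** If $ZZ^\top$ were exactly $dI$, the shortest vector fitting the noise would be

$$b^*=\frac{Z^\top\xi}{\tau d}=\frac{n}{\tau^2d}\,h.$$

Let $\rho=\|b^*\|$ and $M=\sqrt{\rho/\kappa}$. Write $v=m\,b^*/\rho+v_\perp$ with $v_\perp\perp b^*$. Then

$$\beta=e_1+\phi\,b^*+\Delta,\qquad\text{where}\quad\phi=\frac{cm}{M^2},\quad\Delta=\delta+\kappa cv_\perp,\quad\delta=a-e_1.\tag{4}$$

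The scalar $\phi$ is the fraction of the noise that has been fitted, and $\Delta$ is the error to be controlled. Memorization takes place on the time scale $M^2$.

## 5 Proof Sketch

We state the main lemmas here and prove them in the appendices. Let $T^*$ be the first time that $\|\delta\|_1=2$ or $\|v_\perp\|=1$, with $T^*=\infty$ if this never happens. Before $T^*$, the coordinate $m$ follows an almost closed scalar equation.

**Lemma 7 (Growth of the dense branch).** *On $[0,T^*]$ we have $0\le\phi\le2$ and $c\le1.2M$. Moreover, for any $t_0\le T^*$, we have $c(t)\ge M/2$ whenever*

$$t_0+1+10M^2\log\frac{15M^3}{c(t_0)}\le t\le T^*.$$

### 5.1 Stage 1: The Sparse Branch Finds the Target

While $c\le1/d$, the dense branch has a negligible effect on the gradient, so each $a_j$ can be followed separately.

**Lemma 8 (Stage 1).** *There is a finite time $T_1<T^*$ at which*

$$c=1/d,\qquad|\delta_1|\le16\eta,\qquad\sum_{j\ge2}|a_j|\le d^{-2}.$$

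### 5.2 Stage 2: The Dense Branch Absorbs the Noise

We control $\delta$ and $v_\perp$ together with one potential $V$, whose square root grows at rate $O(\eta)$. By Lemma 7, the noise is almost fitted after a further time $O(M^2\log d)$, however small $\alpha$ is. The total drift is thus $O(\eta M^2\log d)=O(\varepsilon)$.

**Lemma 9 (Stage 2).** *We have $T^*=\infty$, and $\|\delta(t)\|_1=O(\varepsilon)$ for all $t\ge T_1$. The loss tends to zero exponentially fast.*

### 5.3 What the Interpolators Reveal

The set $\mathcal I$ is unchanged if we rescale the equations and then mix them by a rotation. Rescaling amplifies the noise by $1/\tau$, and a random rotation spreads it over all equations. The result is an ordinary Gaussian regression problem with noise variance $\Omega(n)$.

**Lemma 10.** *Let $J$ be uniform. Any randomized guess $\hat J$ computed from $\mathcal I$ satisfies $\Pr(\hat J=J)=O(d^{-1/2})$.*

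This gives Theorem 4(a). For part (b), we draw many samples with the same set $\mathcal I$. Their targets differ, and gradient flow finds the right target for each. All the limits interpolate every one of these samples, and by symmetry $R$ cannot favor the limit that belongs to the first.

## 6 Conclusion

On the problem constructed here, matrix factorization generalizes by using information that is absent from the set of global minima. No fixed ranking of those minima reproduces its success, even approximately. A general theory of implicit bias must therefore use more of the training loss than its zero set.

The result has limits. The measurement matrices are structured, and the guarantee concerns prediction rather than recovery of the matrix. Our bound on the step size is not quantitative. The lower bound does not apply to estimators that leave a nonzero residual, such as the Lasso. Whether the same separation holds for fully connected ReLU networks remains open.

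## Appendix A: Preliminary

### A.1 Proof of Lemma 2

With probability at least $1-2e^{-n}$, all singular values of $Z$ lie within $O(\sqrt n)$ of $\sqrt d$ (Vershynin, 2018, Theorem 4.6.1). This gives (R1).

The quantities $\|\xi\|^2/n$, $h_j/\tau$, $\Sigma_{jj}$ and $\Sigma_{jk}$ are averages of $n$ independent variables with subexponential norm $O(1)$. Their means are $1/2$, $0$, $(1+\tau^2)/2$ and $0$. By Bernstein's inequality, each deviates from its mean by more than $t\in(0,1)$ with probability at most $2e^{-\Omega(nt^2)}$. Take $t=C\sqrt{\log(d)/n}$ and apply a union bound. ∎

### A.2 Proof of Lemma 6

Regard $g(t)$ as given, so that (2) is linear and preserves the block structure. The first two blocks of $U$ are diagonal, with entries $w_j=\alpha e^{2\theta_j}$ and $u_j=\alpha e^{-2\theta_j}$. They contribute $a_j=w_j^2-u_j^2=2\alpha^2\sinh(4\theta_j)$ to $\beta_j$. Differentiating gives the equation for $a_j$.

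The last block $H$ of $UU^\top$ satisfies

$$\dot H=\kappa\big(B(g)H+HB(g)\big),\qquad H(0)=\alpha^2I.$$

Let $p=(c,v)$ solve $\dot p=\kappa B(g)p$ with $p(0)=(\sqrt2\alpha,0)$. The matrix $G=(-1)\oplus I_d$ satisfies $B(g)G+GB(g)=0$. Hence $pp^\top+\alpha^2G$ solves the same initial value problem as $H$, and so equals $H$. The contribution of this block to the prediction is $\frac\kappa2\langle B(x),H\rangle=\kappa c\langle v,x\rangle$.

Finally, $c^2-\|v\|^2$ has derivative zero, so it equals $2\alpha^2$, and $c$ stays positive by continuity. ∎

### A.3 Basic estimates

By (R1), $\|X\|^2\le2d$ and $XX^\top\succeq(\tau^2d/2)I$. By (R4), $\|Xq\|\le\sqrt n\|q\|_1$ for all $q$. Let $\ell=\|r\|/\sqrt n$. Since the loss is nonincreasing,

$$\ell\le\|y\|/\sqrt n\le2,\qquad|\dot c|\le\kappa\|g\|c\le\kappa\sqrt{2d/n}\,\ell c\le3\varepsilon_0c.\tag{5}$$

By (R1) and (R2), $\rho^2=\Theta(n/(\tau^2d))$, and so $M^2=\Theta(\sqrt n/(\tau K))$. Assumption 1 now gives

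$$\begin{gathered}\rho^2=O(d^{-1/2}),\qquad\Omega(d^{1/8})\le M^2\le O(d^{1/4}),\qquad\eta M^2=O(\varepsilon/\log d),\\ \varepsilon\ge d^{-1/8},\qquad d^{-1/4}\le\eta=O(\tau\varepsilon).\end{gathered}\tag{6}$$

Since $S\xi=\tau\xi$, we have

$$Xb^*=\xi+\omega,\qquad\omega=\frac{S(ZZ^\top-dI)\xi}{\tau d},\qquad\|\omega\|=O(\rho\sqrt n).\tag{7}$$

Consequently

$$\gamma:=\langle h,b^*\rangle=\frac{\tau^2d}{n}\rho^2=\frac{\|\xi\|^2}n+O(\rho)\ge\frac15.\tag{8}$$

As $h$ is parallel to $b^*$, we also have $\langle h,\Delta\rangle=\langle h,\delta\rangle$.

### A.4 Proof of Lemma 7

By (3), $\dot m=(c/M^2)\langle b^*,g\rangle$. By (4), $r=\xi-X(\phi b^*+\Delta)$. Using (5), (7) and (8),

$$\langle b^*,g\rangle=\frac{\langle\xi+\omega,r\rangle}n=\gamma(1-\phi)-\langle h,\delta\rangle+O(\rho).$$

On $[0,T^*]$ we have $|\langle h,\delta\rangle|\le2\eta$, and therefore

$$\dot m=\frac{\gamma c}{M^2}(1-\phi+\zeta)\quad\text{with }|\zeta|\le\frac1{10},\qquad |m|\le c\le\sqrt{m^2+2}.$$

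Recall that $M$ is large. If $0\le m\le M/2$, then $\phi\le0.4$, so

$$\dot m\ge\frac{c}{10M^2}\ge\frac m{10M^2}.\tag{9}$$

Since $m(0)=0$ and $c>0$, it follows that $m$ stays nonnegative and never falls below $M/2$ after reaching it. If $m=1.1M$, then $\phi\ge1.21$ and $\dot m<0$. Hence $m\le1.1M$, which gives $c\le1.2M$ and $0\le\phi\le2$.

By (5), $c\ge c(t_0)/3$ on $[t_0,t_0+1]$. Use the first inequality of (9) on this interval and the second afterwards. For $t_0+1\le t\le T^*$ we obtain

$$c(t)\ge m(t)\ge\min\left\{\frac M2,\ \frac{c(t_0)}{30M^2}\exp\left(\frac{t-t_0-1}{10M^2}\right)\right\}.$$

This proves the last claim. ∎

## Appendix B: Proof for Stage 1

Let $\Lambda=\log(1/\alpha)\ge3\log d$. Let $T_1$ be the first time that $c=1/d$ or $\max_{j\ge2}|\theta_j|=\Lambda/4$. We work on $[0,T_1]$.

**Approximation of the gradient.** For $j\ge2$ we have $|a_j|\le\alpha^2e^{4|\theta_j|}\le\alpha$, so $\sum_{j\ge2}|a_j|\le d^{-2}$. Also $\|Xb\|/\sqrt n\le\sqrt{2d/n}\,\kappa c^2\le d^{-2}$. Since $g=h-\Sigma(\delta+b)$, conditions (R3) and (R4) give

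$$|g_j+\Sigma_{j1}\delta_1|\le\eta+2d^{-2}\le2\eta\qquad\text{for all }j.\tag{10}$$

**The signal coordinate.** If $|\delta_1|\ge16\eta$, then by (10) the sign of $g_1$ is opposite to that of $\delta_1$, and $|g_1|\ge|\delta_1|/8$. So $\delta_1$ increases from $-1$ until it reaches $-16\eta$, and then remains in $[-16\eta,16\eta]$.

While $a_1\le1/2$ we have $\dot\theta_1\ge1/16$. At $\theta_1=\Lambda/2$ we would have $a_1=1-\alpha^4$, so this phase lasts at most $8\Lambda$. Afterwards (3) gives $\dot\delta_1\ge|\delta_1|/4$ until $\delta_1=-16\eta$. This takes at most $4\log(1/\eta)\le\Lambda$ more time. Thus

$$|\delta_1|\le1\ \text{ on }[0,T_1],\qquad|\delta_1|\le16\eta\ \text{ for }9\Lambda\le t\le T_1.\tag{11}$$

**The stage ends.** On $[0,T_1]$ we now have $\|\delta\|_1\le1+d^{-2}$ and $\|v_\perp\|\le1/d$, so $T^*$ is not reached. Apply Lemma 7 with $t_0=0$. Since $M/2>1/d$ and $\log M=O(\Lambda)$, it gives $T_1=O(M^2\Lambda)$. In particular $T_1$ is finite and $T_1<T^*$.

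**The other coordinates.** For $j\ge2$, integrate (10) and use (11), (R4) and (6):

$$|\theta_j(T_1)|\le|\Sigma_{j1}|(9\Lambda+16\eta T_1)+2\eta T_1=O\left(\sqrt{\frac{\log d}n}+\eta M^2\right)\Lambda<\frac\Lambda4.$$

Hence the stage ends with $c(T_1)=1/d$. By (5),

$$3\varepsilon_0T_1\ge\log\frac1{\sqrt2\alpha d}\ge\frac\Lambda2.$$

So $T_1\ge9\Lambda$, and (11) gives $|\delta_1(T_1)|\le16\eta$. This proves Lemma 8. ∎

## Appendix C: Proof for Stage 2

**The potential.** Write $a^*=e_1$ and define

$$V=\varepsilon^2+\frac12\|v_\perp\|^2+\sum_jD_j,\qquad D_j=\int_{a_j^*}^{a_j}\frac{s-a_j^*}{4\sqrt{s^2+4\alpha^4}}\,ds\ge0.$$

The sum is the usual Bregman divergence of a diagonal network (Woodworth et al., 2020). By (3),

$$\dot V=\kappa c\langle v_\perp,g\rangle+\langle\delta,g\rangle=\langle\Delta,g\rangle=\frac{\langle X\Delta,r\rangle}n.\tag{12}$$

For $j\ge2$ we have $4D_j=\sqrt{a_j^2+4\alpha^4}-2\alpha^2$, so $|a_j|-2\alpha^2\le4D_j\le|a_j|$. If $|\delta_1|\le1/2$, then $\delta_1^2/16\le D_1\le\delta_1^2/4$. If $|\delta_1|>1/2$, then $D_1\ge1/64$ by monotonicity. Therefore $V\le1/100$ implies

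$$\|\delta\|_1\le4\sqrt V+4V+2d\alpha^2\le5\sqrt V,\qquad\|v_\perp\|\le\sqrt{2V}.\tag{13}$$

Lemma 8 and (6) give $V(T_1)\le\varepsilon^2+64\eta^2+d^{-2}\le2\varepsilon^2$. Let $\bar T$ be the first time after $T_1$ that $V=1/100$. By (13), $\bar T\le T^*$, so Lemma 7 applies on $[T_1,\bar T]$. We work on this interval.

**Two bounds on the drift.** By (4) and (7),

$$r=(1-\phi)\xi-\phi\,\omega-X\Delta.\tag{14}$$

Substitute this into (12), and use $0\le\phi\le2$, (R3), (7) and (13):

$$\dot V=(1-\phi)\langle h,\delta\rangle-\frac{\phi\langle X\Delta,\omega\rangle+\|X\Delta\|^2}n\le\eta\|\delta\|_1+\frac{\|\omega\|^2}n\le5\eta\sqrt V+O(\rho^2).$$

By (6), $\rho^2=O(\eta\varepsilon)=O(\eta\sqrt V)$. Separately, (14) and (5) give $\|X\Delta\|\le4\sqrt n$, so (12) yields $\dot V\le4\ell$. Thus

$$\frac d{dt}\sqrt V\le\min\left\{O(\eta),\ \frac{2\ell}\varepsilon\right\}.\tag{15}$$

**Decay of the loss.** By (3), $\dot\beta=\dot a+\kappa^2\langle v,g\rangle v+\kappa^2c^2g$ and $\langle\dot a,g\rangle\ge0$. Using $XX^\top\succeq(\tau^2d/2)I$ and (8),

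$$\frac d{dt}\frac{\ell^2}2=-\langle g,\dot\beta\rangle\le-\kappa^2c^2\|g\|^2\le-\kappa^2c^2\frac{\tau^2d}{2n}\ell^2=-\frac{\gamma c^2}{2M^4}\ell^2.$$

Apply Lemma 7 with $t_0=T_1$ and $c(T_1)=1/d$. From time $T_1+O(M^2\log d)$ onwards we have $c\ge M/2$, so $\ell$ decays at rate at least $1/(40M^2)$. Hence there is $T_2=T_1+O(M^2\log d)$ such that

$$\ell(t)\le\frac1d\exp\left(-\frac{t-T_2}{40M^2}\right)\qquad\text{for }T_2\le t\le\bar T.\tag{16}$$

**Closing the argument.** Use the first bound in (15) before $T_2$ and the second after it. By (6), on $[T_1,\bar T]$,

$$\sqrt V\le\sqrt2\,\varepsilon+O(\eta M^2\log d)+\frac{80M^2}{d\varepsilon}=O(\varepsilon).$$

For small $\varepsilon_0$ this is less than $1/10$. Hence $\bar T=T^*=\infty$, and Lemma 9 follows from (13) and (16). ∎

## Appendix D: Proof of Theorem 3

By Lemma 9, $\int_0^\infty\|A(g)\|\,dt<\infty$. Grönwall's inequality applied to (2) shows that $U$ is bounded, and then that $\dot U$ is integrable. So $U$ converges to some $U_\infty$ with zero loss. For $t\ge T_1$, Lemmas 7 and 9 and (6) give

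$$\|\beta-e_1\|\le\|\delta\|_1+\kappa c^2\le O(\varepsilon)+1.44\rho=O(\varepsilon).$$

It remains to treat gradient descent. Since $\operatorname{tr}A(g)=0$, the determinant of $U$ is constant, so $U_\infty$ is invertible. The rows of $X$ are linearly independent, and hence so are the gradients $2A(x_i)U_\infty$ of the $n$ predictions. Thus $\|\nabla L\|_F^2\ge\mu L$ on some ball around $U_\infty$, for some $\mu>0$.

For a small enough step size $s$, a step from a point $U_k$ in this ball decreases $L$ by at least $\frac s2\|\nabla L(U_k)\|_F^2$. So the loss decreases geometrically, and

$$\sqrt{L(U_k)}-\sqrt{L(U_{k+1})}\ge\frac{\sqrt\mu}4\|U_{k+1}-U_k\|_F.$$

If some iterate $U_k$ is close enough to $U_\infty$, the later iterates therefore stay in the ball, travel at most $4\sqrt{L(U_k)/\mu}$, and converge to zero loss. As $s\to0$, gradient descent converges to the flow on every finite time interval, so it comes arbitrarily close to $U_\infty$. Its limit therefore tends to $U_\infty$ as $s\to0$. ∎

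## Appendix E: Proofs of Theorem 4 and Proposition 5

### E.1 Proof of Lemma 10

Write $\xi=P\xi^0$, where now $\xi^0\sim N(0,I_n)$ and $P$ projects onto the faint rows. The variables $Z,P,\xi^0,J$ are independent. Dividing each faint equation by $\tau$ gives

$$\mathcal I=\{\beta:Z\beta=Ze_J+\xi/\tau\}.$$

Let $Q$ be an independent Haar orthogonal matrix. Put $\tilde Z=QZ$, $\tilde\xi=Q\xi/\tau$ and $\tilde y=\tilde Ze_J+\tilde\xi$. Then $\mathcal I=\{\beta:\tilde Z\beta=\tilde y\}$, so it suffices to bound guesses computed from $(\tilde Z,\tilde y)$.

Let $\sigma=\|P\xi^0\|/(\tau\|\xi^0\|)$. It depends only on $P$ and the direction of $\xi^0$, so it is independent of $\|\xi^0\|$. The vector $\tilde\xi$ has length $\sigma\|\xi^0\|$ and an independent uniform direction. Given $\sigma$, it therefore has law $N(0,\sigma^2I_n)$.

Conditionally on $(Q,P,\xi^0,J)$, the matrix $\tilde Z$ is standard Gaussian, so it is independent of $(\tilde\xi,\sigma,J)$. By Bernstein's inequality, $\sigma^2\ge1/(4\tau^2)\ge n/4$ with probability $1-e^{-\Omega(n)}\ge1-1/d$. Condition on such a $\sigma$.

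Let $\mathbb P_j$ be the law of $(\tilde Z,\tilde y)$ given $J=j$. Let $\mathbb P_0$ be the law under which $\tilde y\sim N(0,(1+\sigma^2)I)$ is independent of $\tilde Z$. The ratio $F_j=d\mathbb P_j/d\mathbb P_0$ is a product of $n$ independent factors. Each factor is the density of a Gaussian pair with squared correlation $\varrho^2=1/(1+\sigma^2)$ relative to the product of its marginals. Such a factor has second moment $1/(1-\varrho^2)=1+\sigma^{-2}$. Hence $\mathbb E_0F_j^2\le(1+4/n)^n\le e^4$. Two applications of Cauchy–Schwarz give

$$\frac1d\sum_j\mathbb P_j(\hat J=j)\le\frac{e^2}d\sum_j\sqrt{\mathbb P_0(\hat J=j)}\le\frac{e^2}{\sqrt d}.\qquad∎$$

### E.2 Proof of Theorem 4

**(a)** Let $t=d^{-1/4}$. If $\|\hat\beta-e_J\|^2\le1-t$, then $\hat\beta\ne0$ and

$$2\hat\beta_J\ge\|\hat\beta\|^2+t\ge2\sqrt t\,\|\hat\beta\|.$$

Guess $\hat J=j$ with probability $\hat\beta_j^2/\|\hat\beta\|^2$, and guess arbitrarily if $\hat\beta=0$. On the event above, this guess is correct with probability at least $t$. By Lemma 10, the event has probability $O(d^{-1/2}/t)=O(d^{-1/4})$.

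**(b)** Let $(J_1,\mathcal S_1)$ be the target and the sample, and let $k=\lceil d^{1/4}\rceil$. Draw $(J_2,\mathcal S_2),\dots,(J_k,\mathcal S_k)$ independently from the conditional law of $(J_1,\mathcal S_1)$ given $\mathcal I$. The $k$ pairs are exchangeable, each has the original law, and all have the same set of interpolators. Let $U^{(i)}$ be the limit of the flow on $\mathcal S_i$, or $0$ if there is none. We exclude three events.

- The conclusion of Theorem 3 fails for some pair. This has probability at most $k/d$.
- $J_i=J_1$ for some $i\ge2$. Each such $J_i$ is a randomized guess computed from $\mathcal I$, so by Lemma 10 this has probability $O(k/\sqrt d)$.
- $R(U^{(1)})<R(U^{(i)})$ for all $i\ge2$. By exchangeability this has probability at most $1/k$.

Their total probability is $O(d^{-1/4})$. Outside them, some $i\ge2$ has $R(U^{(i)})\le R(U^{(1)})$. The factor $U'=U^{(i)}$ interpolates $\mathcal S_i$, and hence also $\mathcal S_1$. Finally,

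$$\|\beta(U')-e_{J_1}\|\ge\|e_{J_i}-e_{J_1}\|-O(\varepsilon)=\sqrt2-O(\varepsilon)\ge1.\qquad∎$$

### E.3 Proof of Proposition 5

We use the classical comparison of posterior sampling with the Bayes rule (see Haussler et al., 1994). The inputs are independent of $J$ and the labels are noiseless. So, given the sample, $J$ is uniform over the targets that interpolate it.

Let $\pi$ be a uniformly random permutation of $[k]$. Set $R(\beta_j)=\pi(j)$, and set $R=k+1$ elsewhere. The minimizing interpolator is then an independent draw from the posterior. Excess risk is squared distance in $L^2$ of the input law, so this draw has twice the expected excess risk of the posterior mean. No algorithm has smaller expected excess risk than the posterior mean. Some fixed $\pi$ does at least as well as the average over $\pi$. ∎
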